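# Hybrid projection methods for quasi-$\phi$-asymptotically nonexpansive mappings: how fast may the Lipschitz constants of the powers grow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and He proved that two hybrid projection algorithms converge to a common solution of an equilibrium problem and a family of fixed point problems, assuming that the mappings are asymptotically regular. We replace this assumption by a divergence condition which allows the Lipschitz constants of the powers to be unbounded. In every space $L_p(\mu)$, $1<p<\infty$, of dimension at least three, we show that a nondecreasing bound $\operatorname{Lip}(T^n)=O(\Lambda_n)$ can replace asymptotic regularity if and only if $\sum_n\Lambda_n^{-\max\{p,2\}}=\infty$. The counterexamples use a single mapping of a three-dimensional subspace.

*Key Words:* Equilibrium problem, Quasi-$\phi$-asymptotically nonexpansive mapping, Asymptotic regularity, Hybrid projection method.

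*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real, uniformly convex and uniformly smooth Banach space $E$. Let $J$ be the normalized duality mapping, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For $f:C\times C\to\mathbb R$, let $EP(f)$ be the set of all $x\in C$ such that
$$f(x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$
We impose the usual conditions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is *quasi-$\phi$-asymptotically nonexpansive with sequence* $\{k_n\}$ if $1\le k_n\to1$ and
$$\phi(p,T^nx)\le k_n\phi(p,x),\quad\forall p\in F(T),\ x\in C,\ n\ge1 .$$
It is *quasi-$\phi$-nonexpansive* if one can take $k_n\equiv1$.

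In 2011, building on work of Takahashi and Zembayashi [11] and of Cho, Qin and Kang [5], Zhao and He [13] considered the following setting.

**(S)** Each $T_i:C\to C$, $i\in I$, has closed graph and is quasi-$\phi$-asymptotically nonexpansive with sequence $\{k_{n,i}\}$. The bifunction $f$ satisfies (A1)–(A4), and $F=EP(f)\cap\bigcap_iF(T_i)$ is nonempty and bounded. For each $i$, we have $\alpha_{n,i}\in(0,1)$, $\liminf_n\alpha_{n,i}(1-\alpha_{n,i})>0$ and $r_{n,i}\ge a>0$.

With $x_1\in C$ and $L_n=\sup_{p\in F}\phi(p,x_n)$, their two algorithms can be written as
$$\begin{cases}
y_{n,i}=J^{-1}(\alpha_{n,i}Jx_n+(1-\alpha_{n,i})JT_i^nx_n),\\
u_{n,i}\in C,\quad f(u_{n,i},y)+\frac1{r_{n,i}}\langle y-u_{n,i},Ju_{n,i}-Jy_{n,i}\rangle\ge0,\ \ \forall y\in C,\\
H_{n,i}=\{z\in C:\phi(z,u_{n,i})\le\phi(z,x_n)+(1-\alpha_{n,i})(k_{n,i}-1)L_n\},\\
x_{n+1}=\Pi_{D_{n+1}}x_1,
\end{cases}\tag{1.2}$$
where $\Pi$ is the generalized projection and either
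$$D_{n+1}=\bigcap_{i\in I}H_{n,i}\cap\bigcap_{j\le n}\{z:\langle z-x_j,Jx_j-Jx_1\rangle\ge0\} \tag{1.3}$$
or
$$D_{n+1}=\bigcap_{j\le n}\bigcap_{i\in I}H_{j,i}. \tag{1.4}$$
They proved that $x_n\to\Pi_Fx_1$ if, in addition to (S), each $T_i$ is *asymptotically regular*, meaning that $T_i^{n+1}x-T_i^nx\to0$ uniformly on bounded sets.

This hypothesis excludes even $Tx=-x$. The standard alternative is that the powers have a common Lipschitz constant. It goes back to Schu's work on the modified Mann iteration [10], and it is used for hybrid methods by Chang, Kim and Wang [4] and by Anh and Hieu [2], among others. It is also restrictive, because the definition of the class compares a point only with fixed points and places no bound on $\operatorname{Lip}(T^n)$.

We therefore ask whether any such hypothesis is needed and, if so, how fast $\operatorname{Lip}(T^n)$ may grow. We know of no earlier treatment of this question.

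In Section 3 we prove convergence under a divergence condition. In a $q$-uniformly convex space this condition holds whenever $\operatorname{Lip}(T_i^n)=O(\Lambda_n)$ and $\sum\Lambda_n^{-q}=\infty$. In Section 4 we show that, for nondecreasing $\Lambda_n$, the divergence of this series is also necessary, provided that $\dim E\ge3$ and either $q=2$ or $E$ contains $\ell_q^3$ isometrically. For example, in a Hilbert space of dimension at least three, the growth $\sqrt{n\log n}$ is admissible and the growth $\sqrt n\log n$ is not.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$. For a nonempty closed convex set $D$, the point $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$. The mappings $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Direct expansion gives
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle \tag{2.1}$$
and, for unit vectors $x,y$ and $s,t\ge0$,
$$\phi(sx,ty)=(s-t)^2+st\,\phi(x,y). \tag{2.2}$$

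The space $E$ is *$q$-uniformly convex*, where $q\ge2$, if its modulus of convexity satisfies $\delta_E(t)\ge ct^q$ for some $c>0$. The space $L_p(\mu)$ is $\max\{p,2\}$-uniformly convex [9].

**Lemma 2.1** ([1, 7]) *For $y\in D$, we have $y=\Pi_Dx$ if and only if $\langle z-y,Jy-Jx\rangle\ge0$ for all $z\in D$. If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2** ([12]) *On each ball of a uniformly convex space,*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|),\quad 0\le t\le1,$$
*for some continuous, strictly increasing function $g$ with $g(0)=0$.*

**Lemma 2.3** ([5, 11]) *Under* (S), *the set $F$ is closed and convex. The point $u_{n,i}$ in* (1.2) *exists, is unique, and satisfies $\phi(p,u_{n,i})\le\phi(p,y_{n,i})$ for all $p\in EP(f)$.*

The next estimate is well known.

**Lemma 2.4** *If $E$ is $q$-uniformly convex, there is $K>0$ such that $\|x-y\|^q\le KR^{q-2}\phi(x,y)$ whenever $\|x\|,\|y\|\le R$.*

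*Proof.* For unit vectors, $\phi(x,y)=4-2\langle x+y,Jy\rangle\ge4\delta_E(\|x-y\|)$. If $R\ge s\ge t\ge0$, then
$$\|sx-ty\|^q\le(s-t+t\|x-y\|)^q\le2^{q-1}R^{q-2}\big((s-t)^2+st\|x-y\|^q\big).$$
Now apply (2.2). □

For a nondecreasing sequence of positive numbers $\Lambda_n$, put $\mu_n=\frac1n\sum_{j\le n}\Lambda_j^{-1}$. Then
$$\mu_n\ge\Lambda_n^{-1},\qquad \mu_{n+1}\le\mu_n,\qquad n\mu_n\le(n+1)\mu_{n+1}. \tag{2.3}$$
Hardy's inequality and its dual give the following.

**Lemma 2.5** ([6, Chapter IX]) *If $q>1$ and $\sum\Lambda_n^{-q}<\infty$, then $\{\mu_n\}$ and $\{\sum_{j\ge n}\mu_j/j\}$ belong to $\ell_q$.*

## 3. Strong convergence theorems

We first record what holds under (S) alone. The argument is that of [13]. We also keep track of the summability of the steps, which is familiar for such methods in Hilbert space [3].

**Lemma 3.1** *Assume* (S). *Both algorithms are well defined, and there is $w\in EP(f)$ such that*
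$$x_n\to w,\qquad T_i^nx_n\to w\ \ (i\in I),\qquad\sum_n\phi(x_{n+1},x_n)<\infty .$$
*If $w\in F$, then $w=\Pi_Fx_1$. The same holds if, for some of the indices $i$, we replace $T_i^n$ and $k_{n,i}$ throughout by $T_i^{n+1}$ and $k_{n+1,i}$.*

*Proof.* Put $\theta_{n,i}=(1-\alpha_{n,i})(k_{n,i}-1)L_n$. For $p\in F$, Lemma 2.3 and the convexity of $\|\cdot\|^2$ give
$$\phi(p,u_{n,i})\le\alpha_{n,i}\phi(p,x_n)+(1-\alpha_{n,i})\phi(p,T_i^nx_n)\le\phi(p,x_n)+\theta_{n,i}. \tag{3.1}$$
Thus $F\subset H_{n,i}$. The inequality defining $H_{n,i}$ is affine in $z$. By induction and Lemma 2.1, each $D_{n+1}$ is a closed convex set containing $F$.

In both algorithms, $\langle z-x_n,Jx_n-Jx_1\rangle\ge0$ for $z\in F\cup\{x_m:m\ge n\}$. For these $z$, (2.1) yields
$$\phi(z,x_n)\le\phi(z,x_1)-\phi(x_n,x_1).$$
Hence $\phi(x_n,x_1)$ is nondecreasing and bounded by $\inf_{p\in F}\phi(p,x_1)$. It follows that $\{x_n\}$ is bounded, that $\sum\phi(x_{n+1},x_n)<\infty$, and that $\{x_n\}$ is Cauchy. Its limit $w$ satisfies $\phi(w,x_1)\le\inf_{p\in F}\phi(p,x_1)$, so $w=\Pi_Fx_1$ if $w\in F$.

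Fix $i$. Since $\theta_{n,i}\to0$ and $x_{n+1}\in H_{n,i}$, we have $u_{n,i}\to w$. The sequence $\{T_i^nx_n\}$ is bounded, so Lemma 2.2 in $E^*$ improves (3.1) to
$$\alpha_{n,i}(1-\alpha_{n,i})g(\|Jx_n-JT_i^nx_n\|)\le\phi(p,x_n)-\phi(p,u_{n,i})+\theta_{n,i}\to0 .$$
Therefore $T_i^nx_n\to w$ and $y_{n,i}\to w$.

By (A2), $f(y,u_{n,i})\le r_{n,i}^{-1}\langle y-u_{n,i},Ju_{n,i}-Jy_{n,i}\rangle\to0$. Hence $f(y,w)\le0$ for all $y\in C$. For $y_t=ty+(1-t)w$, we obtain $0=f(y_t,y_t)\le tf(y_t,y)$, and (A3) gives $w\in EP(f)$.

The exponent was used only through $k_{n,i}\to1$, which proves the last assertion. □

For $T:C\to C$ and $\varepsilon,R>0$, let $\Delta_n(\varepsilon,R)$ be the smaller of $1$ and
$$\inf\{\phi(x,y):x,y\in C,\ \|x\|,\|y\|\le R,\ \|T^nx-T^ny\|\ge\varepsilon\},$$
where $\inf\emptyset=\infty$. We say that $T$ satisfies **condition (D)** if
$$\sum_n\Delta_n(\varepsilon,R)=\infty,\quad\forall\varepsilon,R>0 .$$

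**Theorem 3.2** *Assume* (S), *and suppose that each $T_i$ is asymptotically regular or satisfies* (D). *Then both algorithms converge strongly to $\Pi_Fx_1$. A member $T$ of the family satisfies* (D) *in each of the following cases:*

(a) *infinitely many of its powers form a family that is uniformly equicontinuous on bounded sets;*

(b) *$\phi(T^nx,T^ny)\le\Gamma_n\phi(x,y)$ for all $x,y\in C$, where $\Gamma_n>0$ and $\sum\Gamma_n^{-1}=\infty$;*

(c) *$E$ is $q$-uniformly convex and $\operatorname{Lip}(T^n)=O(\Lambda_n)$, where $\Lambda_n>0$ and $\sum\Lambda_n^{-q}=\infty$.*

*Proof.* Let $T=T_i$. By Lemma 3.1, it suffices to show that $Tw=w$. If $T$ is asymptotically regular, then $T^nx_n\to w$ and $T(T^nx_n)\to w$, and the closed graph gives $Tw=w$.

Suppose that (D) holds, and take $R>\sup\|x_n\|$. If $\|T^nx_{n+1}-T^nx_n\|\ge\varepsilon>0$ for all large $n$, then $\phi(x_{n+1},x_n)\ge\Delta_n(\varepsilon,R)$ for all large $n$. This contradicts Lemma 3.1. Hence $T^nx_{n+1}\to w$ along a subsequence. Since $T(T^nx_{n+1})=T^{n+1}x_{n+1}\to w$, we again obtain $Tw=w$.

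In case (a), Lemma 2.1 bounds $\Delta_n$ away from zero for infinitely many $n$. In case (b), the points $T^nx$ with $\|x\|\le R$ form a bounded set, so Lemma 2.1 gives $\Delta_n\ge\min\{1,c/\Gamma_n\}$ for some $c>0$. In case (c), Lemma 2.4 gives $\Delta_n\ge\min\{1,c\Lambda_n^{-q}\}$. □

If the algorithms may be changed, one more cut removes the need for any additional hypothesis.

**Corollary 3.3** *Assume only* (S). *In* (1.2), *intersect $H_{n,i}$ with the analogous set formed from $T_i^{n+1}x_n$ and $k_{n+1,i}$. Then both modified algorithms converge strongly to $\Pi_Fx_1$.*

*Proof.* Apply Lemma 3.1 with the index set $I\times\{0,1\}$. It gives $T_i^nx_n\to w$ and $T_i(T_i^nx_n)\to w$, so $T_iw=w$. □

## 4. Sharpness theorems

We now take one mapping and $f=0$, and omit the index $i$. In the first example, the sequence $\{x_n\}$ approaches a point $w$ of period two, alternately from two sides. On one side, $T$ adds a slow rotation that completes half a turn after exactly $n$ applications to $x_n$. As a result, $T^nx_n$ is close to $w$ for odd as well as even $n$.

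We begin by choosing a point at which the unit sphere is flat of order $q$.

**Lemma 4.1** *Let $\dim E\ge3$ and $q\ge2$. Suppose that either $q=2$ and $E$ is $2$-uniformly convex, or $E$ contains $\ell_q^3$ isometrically. Then there are a three-dimensional subspace $V$, a unit vector $w\in V$ and $e^*\in V^*$ with $\langle w,e^*\rangle=0$ for which the following holds. Let $J$ be the duality mapping of $V$, and put*
$$N(t)=\|Jw+|t|^{q-2}te^*\|,\qquad\gamma(t)=\frac{J^{-1}(Jw+|t|^{q-2}te^*)}{N(t)} .$$
*Then $\gamma$ is Lipschitz on $[-1,1]$ and, for some $K$ and all $s,t\in[-1,1]$,*
$$\begin{gathered}
t^2/3\le t\langle\gamma(t),e^*\rangle\le Kt^2,\qquad1\le N(t)\le1+K|t|^q,\\
|\langle\gamma(t),Jw\rangle-1|\le K|t|^q,\qquad\phi(\gamma(s),\gamma(t))\le K\max\{|s|,|t|\}^q .
\end{gathered}\tag{4.1}$$

*Proof.* For any choice of $w$ and $e^*$ as above,
$$1\le N(t)=\langle\gamma(t),Jw\rangle+|t|^{q-2}t\langle\gamma(t),e^*\rangle,\qquad\langle\gamma(t),Jw\rangle\le1. \tag{4.2}$$
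We first obtain the Lipschitz property and the bound $t\langle\gamma(t),e^*\rangle\ge t^2/3$. In $\ell_q^3$, take $w=(1,0,0)$ and $e^*=(0,1,0)$. Then $\gamma(t)=(1,t,0)/(1+|t|^q)^{1/q}$, and both properties are clear.

In the other case, take any three-dimensional $V$. By Lemma 2.4,
$$\|x-y\|^2\le\tfrac K2(\phi(x,y)+\phi(y,x))=K\langle x-y,Jx-Jy\rangle ,$$
so $J^{-1}$ and $\gamma$ are Lipschitz. Scale a Euclidean norm on $V$ so that it dominates $\|\cdot\|$, with equality at some unit vector $w$. Then $Jw=(w,\cdot)$. Let $e^*=(e,\cdot)$, where $e$ is a Euclidean unit vector orthogonal to $w$. We have $N(t)\ge\sqrt{1+t^2}\ge1+t^2/3$, and (4.2) gives the required bound.

In both cases $|\langle\gamma(t),e^*\rangle|\le K|t|$, because $\gamma(0)=w$. The remaining estimates follow from (4.2) and
$$\tfrac12N(t)\phi(\gamma(s),\gamma(t))=N(t)-\langle\gamma(s),Jw\rangle-|t|^{q-2}t\langle\gamma(s),e^*\rangle .\qquad\square$$

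**Theorem 4.2** *Let $E$ and $q$ be as in Lemma 4.1. Let $\Lambda_n>0$ be nondecreasing with $\sum\Lambda_n^{-q}<\infty$, and let $\{\alpha_n\}$ be as in* (S). *Then there exist a three-dimensional subspace $C$, a mapping $T:C\to C$, a sequence $1\le k_n\to1$ and a point $x_1\in C$ such that:*

(i) *$T$ is quasi-$\phi$-nonexpansive, $F(T)=\{0\}$ and $\operatorname{Lip}(T^n)=O(\Lambda_n)$;*

(ii) *with $f=0$ and this sequence $\{k_n\}$, both algorithms converge to a vector of norm one.*

*Proof.* Take $C=V$ from Lemma 4.1. When $f=0$, the functionals $Ju_n$ and $Jy_n$ agree on $V$. The points $u_n,x_n$ are therefore the same whether the algorithms are run in $E$ or in $V$, and we may assume that $E=V$.

Put $\beta=\inf(1-\alpha_n)>0$ and $b=\beta/4$. We shall choose a large number $M\ge1$, and then a small number $\nu>0$. The letter $K$ denotes constants independent of $M$, $\nu$ and the indices. The notation $A\asymp B$ means $K^{-1}B\le A\le KB$. Set
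$$\varepsilon_n=\nu\sum_{j\ge n}\frac{\mu_j}j,\quad n\ge2 .$$
By Lemma 2.5, $\varepsilon_n\downarrow0$ and $\sum\varepsilon_n^q\le K\nu^q$. We assume that $\varepsilon_2<1$.

**Step 1.** *A slow rotation.*

Give $W=\mathbb C\times\mathbb R$ the norm $|(\zeta,z)|=\max\{|\zeta|,|z|\}$, and let
$$Z=\{(\zeta,z):|z|\le|\zeta|\le1\}.$$
Define $P(\zeta,z)=(\zeta',z')$, where $\zeta'$ is the point of the unit disc nearest to $\zeta$, and $z'$ is the point of $[-|\zeta'|,|\zeta'|]$ nearest to $z$. This is a Lipschitz retraction onto $Z$, and $|Px|\le\min\{|x|,1\}$. Write the nonzero points of $Z$ as $\rho(e^{i\psi},\sigma)$, with $0<\rho\le1$ and $|\sigma|\le1$.

Let $\kappa$ be the continuous function on $[-1,1]$ that vanishes on $[-1,0]$, satisfies $\kappa(\varepsilon_n)=1/n$, is affine on each $[\varepsilon_{n+1},\varepsilon_n]$, and is constant on $[\varepsilon_2,1]$. Put $\omega_m=1-2^{-m\kappa}$. On $(\varepsilon_{n+1},\varepsilon_n)$,
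$$0\le\omega_m'\le\frac{m\,2^{-m/(n+1)}}{\nu(n+1)\mu_n}\le\frac1{\nu\mu_m}\le\frac{\Lambda_m}\nu. \tag{4.3}$$
For $n\le m$ we used $\mu_n\ge\mu_m$ and $t2^{-t}\le1$. For $n>m$ we used $(n+1)\mu_n\ge m\mu_m$.

Let $A=(\rho-1+\sigma/2)^+$. If $A>0$, then $\rho>1/2$ and $0<A\le\sigma/2$. Define $S:Z\to Z$ to fix $0$ and all points with $A=0$. At the other points, define it by the case $m=1$ of
$$S^m:(\rho,\psi,\sigma)\longmapsto\Big(\rho-A\omega_m(\sigma),\ \psi+\frac{4\pi A\omega_m(\sigma)}\sigma,\ \sigma\Big). \tag{4.4}$$
Since $S$ multiplies $A$ by $2^{-\kappa(\sigma)}$, formula (4.4) then holds for every $m$.

By (4.3), $\omega_m(\sigma)\le\sigma\Lambda_m/\nu$ for $\sigma>0$. Since $A\le\sigma/2$ there, the partial derivatives of $A\omega_m$ and $A\omega_m/\sigma$ are bounded almost everywhere by $K\Lambda_m/\nu$. Both functions extend continuously by zero to $\sigma\le0$. Our coordinates are locally bi-Lipschitz, with uniform constants, for $\rho>1/3$, and $S^m$ is the identity for $\rho\le1/2$. Thus $S^mP$ has uniformly bounded local Lipschitz constants on the convex set $W$, and for fixed $\nu$,
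$$\operatorname{Lip}(S^mP)=O(\Lambda_m). \tag{4.5}$$
The isometry $R(\zeta,z)=(-\zeta,z)$ commutes with $S$.

**Step 2.** *The intended values $v_n$ of $T^nx_n$.*

Choose a linear isomorphism $L:V\to W$ whose real coordinate is $e^*$ and which satisfies $Lw=(1,0)$. The mapping $\Psi x=\|x\|Lx/|Lx|$, with $\Psi0=0$, is a positively homogeneous bi-Lipschitz bijection, and $|\Psi x|=\|x\|$.

For $t$ near zero, $\Psi\gamma(t)$ lies in $Z$ and has $\rho=1$. Its coordinate $\sigma(t)$ is continuous, and $\sigma(t)/t\asymp1$ by (4.1). For small $\nu$ and $n\ge2$, let $t_n$ be the solution of $\sigma(t)=(-1)^{n+1}\varepsilon_n$ nearest to zero. Then
$$(-1)^{n+1}t_n\asymp\varepsilon_n,\qquad|t_{n+2}|<|t_n|,\qquad\sum_{n\ge2}|t_n-t_{n+2}|\le K\varepsilon_2 .$$
Put $g_n=\Psi\gamma(t_n)$ and
$$v_n=\Psi^{-1}R^nS^ng_n. \tag{4.6}$$
For even $n$, $S$ fixes $g_n$, so $v_n=\gamma(t_n)$. For odd $n$, we have $A=\varepsilon_n/2$ and $\omega_n(\varepsilon_n)=1/2$. Then (4.4) rotates by exactly $\pi$, which cancels $R^n$, so $v_n=(1-\varepsilon_n/4)\gamma(t_n)$. In both cases $\|v_n\|\le1$ and
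$$Jv_n=\xi_nJw+\eta_n'e^*,\qquad1-K\varepsilon_n\le\xi_n\le1,\qquad(-1)^{n+1}\eta_n'\asymp\varepsilon_n^{q-1}.$$

**Step 3.** *The intended trajectory.*

For $n\ge2$, put
$$a_n=M(\varepsilon_n^q+\varepsilon_n-\varepsilon_{n+1})+|t_n-t_{n+2}|,\qquad h_n=\frac8\beta\sum_{j\ge2}a_j\Big(1-\frac\beta8\Big)^{(n-j)^+}.$$
The series $\sum a_n$ converges. Hence $h_n\downarrow0$, and
$$a_n\le h_n-h_{n+1}\le\beta h_n/8,\qquad h_n\ge M\varepsilon_n. \tag{4.7}$$
For fixed $M$, $h_2\to0$ as $\nu\to0$. We may therefore assume that $h_2\le b/8$ and
$$\tau_n:=\frac{1+h_n-\xi_n}{b-h_{n+1}}\in(0,\tfrac12],\quad n\ge2 .$$
Define
$$\eta_n=\eta_n'-\tau_n\eta_{n+1}'+\tau_n\tau_{n+1}\eta_{n+2}'-\cdots .$$
All terms of this series have the same sign. Thus $(-1)^{n+1}\eta_n\asymp\varepsilon_n^{q-1}$, and $\eta_n'=\eta_n+\tau_n\eta_{n+1}$. Set
$$x_1=(1+b)w,\qquad x_n=J^{-1}\big((1+h_n)Jw+\eta_ne^*\big),\quad n\ge2 .$$
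Then $x_n\to w$, and for $n\ge2$,
$$Jv_n-Jx_n=\tau_n(Jx_{n+1}-Jx_1). \tag{4.8}$$

For $n=1$, use (4.8) to define $v_1$, with $\tau_1=1+3/(4b)$. As $\nu\to0$, we have $x_2\to w$ and $v_1\to w/4$. For small $\nu$, the point $g_1=R\Psi v_1$ therefore lies in $Z$ and is fixed by $S$. Hence (4.6) also holds for $n=1$.

For $n\ge2$ we have $x_n=(1+h_n)N(s_n)\gamma(s_n)$, where $(-1)^{n+1}s_n\asymp\varepsilon_n$. By (4.1),
$$\begin{gathered}
0\le\|x_n\|-1-h_n\le K\varepsilon_n^q,\qquad|\langle x_n,Jw\rangle-1-h_n|\le K\varepsilon_n^q,\\
(-1)^{n+1}\langle x_n,e^*\rangle\asymp\varepsilon_n .
\end{gathered}\tag{4.9}$$
Let $m>n\ge2$. Since $h_n-h_m\ge M\varepsilon_n^q$, for large $M$ we obtain
$$\tfrac12(h_n-h_m)\le\|x_n\|-\|x_m\|\le2(h_n-h_m) \tag{4.10}$$
and
$$\begin{aligned}
\langle x_m-x_n,Jx_n-Jx_1\rangle&=(b-h_n)\langle x_n-x_m,Jw\rangle+\eta_n\langle x_m-x_n,e^*\rangle\\
&\ge(bM/2-K)\varepsilon_n^q\ge0 .
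\end{aligned}\tag{4.11}$$

**Step 4.** *The sequence $\{k_n\}$.*

Put
$$u_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)Jv_n),\qquad\theta_n=\phi(x_{n+1},u_n)-\phi(x_{n+1},x_n).$$
Then $u_n\to w$ and $\theta_n\to0$. We claim that $\theta_n\ge0$.

For $n\ge2$, let $d_n=\|x_n\|-\|x_{n+1}\|$. By (4.7) and (4.10), $0\le d_n\le\beta h_n/4$. Moreover,
$$\|u_n\|\le\alpha_n\|x_n\|+1-\alpha_n\le\|x_n\|-\beta h_n .$$
It follows from (2.2) and (4.1) that, for large $M$,
$$\theta_n\ge(\beta h_n-d_n)^2-d_n^2-K\varepsilon_n^q\ge(\beta^2M^2/2-K)\varepsilon_n^2\ge0 .$$
Now fix $M$. As $\nu\to0$,
$$\theta_1\to\big(\tfrac34(1-\alpha_1)-\alpha_1b\big)^2-b^2\ge3b^2 .$$
Fix $\nu$ so small that $\theta_1>0$, $\|x_2\|\le1+b/2$, and all the earlier requirements hold. Then
$$k_n:=1+\frac{\theta_n}{(1-\alpha_n)\|x_n\|^2}$$
satisfies $1\le k_n\to1$.

**Step 5.** *The mapping $T$.*

Let $B$ be the closed unit ball of $V$. Define $G=\Psi$ on $B$ and $Gx_n=g_n$ for $n\ge1$. We check that $G$ is Lipschitz. It is bounded, and $x_1$ is at positive distance from the rest of its domain. Three cases remain, in which $m>n\ge2$.

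- If $x\in B$, then $\|x_n-x\|\ge h_n$, while $\|x_n-\gamma(t_n)\|\le K(h_n+\varepsilon_n)\le2Kh_n$. Hence $|g_n-\Psi x|\le K\|x_n-x\|$.
- If $m-n$ is odd, then $|g_n-g_m|\le K\varepsilon_n$, while $\|x_n-x_m\|\ge\varepsilon_n/K$ by (4.9).
- If $m-n$ is even, then $|g_n-g_m|\le K|t_n-t_m|\le K(h_n-h_m)\le2K\|x_n-x_m\|$, by (4.7) and (4.10).

Extend $G$ coordinatewise to a Lipschitz mapping $V\to W$ by McShane's theorem [8], and set
$$T=\Psi^{-1}RSPG .$$
We have $|PGx|\le\|x\|$ both inside and outside $B$. Thus $\|Tx\|\le\|x\|$, that is, $\phi(0,Tx)\le\phi(0,x)$. Since $PG\Psi^{-1}$ is the identity on $Z$,
$$T^m=\Psi^{-1}R^mS^mPG .$$
By (4.5) and (4.6), $\operatorname{Lip}(T^m)=O(\Lambda_m)$ and $T^nx_n=v_n$ for all $n$.

Suppose that $Tx=x$. Then $z=\Psi x$ lies in $Z$ and $RSz=z$, so $|Sz|=|z|$. By (4.4) this forces $Sz=z$. Hence $Rz=z$, which in $Z$ means $z=0$. This proves (i).

**Step 6.** *Both algorithms generate $\{x_n\}$.*

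Let $Q_j=\{z:\langle z-x_j,Jx_j-Jx_1\rangle\ge0\}$, so that $Q_1=V$. Suppose that the first $n$ iterates are $x_1,\dots,x_n$. Since $F=\{0\}$, we have $L_n=\|x_n\|^2$. The choice of $k_n$ and (4.8) give
$$H_n=\{z:\phi(z,u_n)-\phi(z,x_n)\le\theta_n\}=\{z:\langle z-x_{n+1},Ju_n-Jx_n\rangle\ge0\}=Q_{n+1}.$$
Thus (1.3) and (1.4) both give $D_{n+1}=\bigcap_{j\le n+1}Q_j$. This set contains $x_{n+1}$ by (4.11), and it is contained in $Q_{n+1}$. By Lemma 2.1, $\Pi_{D_{n+1}}x_1=x_{n+1}$. Since $x_n\to w$ and $\|w\|=1$, (ii) follows. □

The sequence $\{k_n\}$ in Theorem 4.2 is admissible for $T$, but it is not the smallest admissible one. In $\ell_2$, the failure occurs at the same growth rates even with $k_n\equiv1$.

**Theorem 4.3** *Let $\Lambda_n>0$ be nondecreasing with $\sum\Lambda_n^{-2}<\infty$. There are a quasi-$\phi$-nonexpansive mapping $T:\ell_2\to\ell_2$, with $F(T)=\{0\}$ and $\operatorname{Lip}(T^n)=O(\Lambda_n)$, and a point $x_1$, such that both algorithms with $f=0$, $k_n\equiv1$ and $\alpha_n\equiv1/2$ converge to a nonzero vector.*

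*Proof.* By Lemma 2.5, after multiplying $\Lambda_n$ by a constant we may assume that $\sum\mu_n^2\le1$. Write $\ell_2=X\oplus\mathbb R\oplus U$, where $X$ has the orthonormal basis $\{e_j\}_{j\ge0}$ and $U$ has the orthonormal basis $\{e_{n,j}\}_{1\le j\le n}$. Let $x^{(j)}=\langle x,e_j\rangle$, and put
$$x_n=e_0+\tfrac34\sum_{1\le j<n}\mu_je_j+\sum_{j\ge n}\mu_je_j,\qquad v_n=x_n-\mu_ne_n .$$
Then $1\le\|v_n\|\le\|x_n\|\le2$.

**Step 1.** *A mapping that returns $v_n$ after $n$ applications to $x_n$.*

Define $2$-Lipschitz functions on $X$ by
$$b_n(x)=\Big(\min\big\{x^{(n)}-\tfrac34\mu_nx^{(0)},\ \mu_{n-1}x^{(0)}-x^{(n-1)},\ x^{(n-1)}\big\}\Big)^+,$$
keeping only the first entry when $n=1$. Then $b_n(x_n)=\mu_n/4$, $b_n(x_m)=0$ for $m\ne n$, and $b_n(tv_m)=0$ for all $m$ and all $t\ge0$.

Let $Y$ be the union of the rays $\{te_{n,j}:t\ge0\}$. For a bounded family $u=(u_\iota)$ indexed by the pairs $(n,j)$, put
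$$\chi(u)_\iota=\Big(u_\iota^+-\sup_{\iota'\ne\iota}u_{\iota'}^+\Big)^+ .$$
At most one coordinate is nonzero. Hence $\chi$ is a retraction onto $Y$ that is Lipschitz from the supremum norm to the Hilbert norm.

We use the equivalent norm $|(x,s,u)|=\max\{\|x\|,|s|,\|u\|\}$. For $z=(x,s,u)$, let $\tilde s$ be the point of $[-|z|,|z|]$ nearest to $s+\|x\|$. Define a Lipschitz mapping $P:\ell_2\to\mathbb R\times Y$ by
$$Pz=\Big(\tilde s,\ \chi\big(u+4\textstyle\sum_nb_n(x)e_{n,n}\big)\Big),$$
where the sum is read coordinatewise. Define $B:\mathbb R\times Y\to\ell_2$ by
$$B(s,te_{n,j})=\begin{cases}
\big(0,\ -s,\ \min\{t\mu_{j-1}/\mu_j,|s|\}\,e_{n,j-1}\big),&j\ge2,\\[2pt]
\big(t'v_n/\|x_n\|,\ -\operatorname{sgn}(s)(|s|-t'),\ 0\big),&j=1,
\end{cases}$$
where $t'=\min\{2t/\mu_1,|s|\}$. These formulas agree when $t=0$.

Put $T_0=BP$ and $S=PB$. Since $|B(s,u)|\le|s|$, we have $|T_0z|\le|z|$. For $1\le m<j$,
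$$S^m(s,te_{n,j})=\big((-1)^ms,\ \min\{t\mu_{j-m}/\mu_j,|s|\}\,e_{n,j-m}\big). \tag{4.12}$$
Moreover, $S(s,te_{n,1})\in\mathbb R\times\{0\}$ and $S(s,0)=(-s,0)$. Thus $S$ fixes only zero, and so does $T_0$. From $Px_n=(\|x_n\|,\mu_ne_{n,n})$ and (4.12) we obtain
$$T_0^nx_n=BS^{n-1}Px_n=v_n .$$

**Step 2.** *The Lipschitz constants.*

The set $\mathbb R\times Y$ is a union of mutually perpendicular half-planes with a common edge. A mapping that is $\ell$-Lipschitz on each of them is $\sqrt2\,\ell$-Lipschitz on their union. Since $\mu_{j-1}/\mu_j\le2$, the mappings $B$ and $S$ are Lipschitz.

In (4.12) we have $\mu_{j-m}/\mu_j\le2/\mu_m$. Indeed, by (2.3), the ratio is at most $2$ if $m\le j/2$, and $\mu_j\ge\mu_m/2$ otherwise. On a half-plane with $j\le m$, write $S^m=S^{m-j}\circ S\circ S^{j-1}$, where $S^{m-j}$ acts isometrically on the edge. In all cases $\operatorname{Lip}(S^m)=O(1/\mu_m)$, so $\operatorname{Lip}(T_0^m)=O(\Lambda_m)$.

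Finally, let $T=\Psi^{-1}T_0\Psi$, where $\Psi z=\|z\|z/|z|$ and $\Psi0=0$. The mapping $\Psi$ is bi-Lipschitz and fixes $X$ pointwise. Hence $\|Tz\|\le\|z\|$, $F(T)=\{0\}$, $\operatorname{Lip}(T^m)=O(\Lambda_m)$ and $T^nx_n=v_n$.

**Step 3.** *Both algorithms generate $\{x_n\}$.*

Inductively, $u_n=x_n-\frac12\mu_ne_n$ and $H_n=\{z:z^{(n)}\le\frac34\mu_n\}$. The point $x_{n+1}$ satisfies every constraint in (1.3) and (1.4) with equality. Furthermore,
$$\begin{aligned}
\langle z-x_{n+1},x_{n+1}-x_1\rangle&=\sum_{j=1}^n\tfrac14\mu_j\big(\tfrac34\mu_j-z^{(j)}\big)\\
&=\langle z-x_n,x_n-x_1\rangle+\tfrac14\mu_n\big(\tfrac34\mu_n-z^{(n)}\big).
\end{aligned}$$
This is nonnegative on either set $D_{n+1}$, so $x_{n+1}=\Pi_{D_{n+1}}x_1$. The limit is $e_0+\frac34\sum_{j\ge1}\mu_je_j\ne0$. □

Call a positive sequence $\{\Lambda_n\}$ *admissible for $E$* if both algorithms converge to $\Pi_Fx_1$ for every $C\subset E$, every $x_1\in C$ and all data satisfying (S) with $\operatorname{Lip}(T_i^n)=O(\Lambda_n)$ for each $i$. Theorems 3.2 and 4.2 give the answer to our question.

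**Corollary 4.4** *Let $E$ be uniformly smooth and $q$-uniformly convex, with $\dim E\ge3$. If $q>2$, assume also that $E$ contains $\ell_q^3$ isometrically. A nondecreasing sequence $\{\Lambda_n\}$ is admissible for $E$ if and only if*
$$\sum_{n=1}^\infty\Lambda_n^{-q}=\infty .$$
*The same criterion holds for each of the two algorithms separately.*

**Corollary 4.5** *Let $1<p<\infty$ and $\dim L_p(\mu)\ge3$. A nondecreasing sequence $\{\Lambda_n\}$ is admissible for $L_p(\mu)$ if and only if $\sum\Lambda_n^{-\max\{p,2\}}=\infty$. In particular, $\Lambda_n=n^s$ with $s\ge0$ is admissible exactly when $s\le1/\max\{p,2\}$.*

*Proof.* Three disjointly supported unit vectors span $\ell_p^3$. Apply Corollary 4.4. □

**Remark 4.6** Theorem 3.2 contains Theorems 3.1 and 3.2 of [13], and Theorem 4.2 shows that asymptotic regularity cannot simply be deleted from them, even in Euclidean $\mathbb R^3$. Condition (D) includes the uniform Lipschitz hypothesis used in [2, 4]. In Hilbert space $\phi(x,y)=\|x-y\|^2$, so the condition $\sum\Gamma_n^{-1}=\infty$ in Theorem 3.2(b) is also best possible among nondecreasing bounds. We have not determined the exact criterion for nonmonotone bounds, in dimension at most two, or in spaces outside Corollary 4.4.
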